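# Sharp Smoothness Conditions for a Superlinear Infeasible-Interior-Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much smoothness the Wright–Ralph algorithm for monotone complementarity problems needs for superlinear convergence. Suppose that a strictly complementary solution exists, and that the iterates have a limit point at which a local error bound holds and near which the Jacobian is Hölder continuous with exponent $\tau$. The unmodified algorithm then attains any prescribed Q-order in $(1,q)$. Here $q=2\tau$ in general, $q=4\tau/(1+\tau)$ if the Jacobian has constant skew part, and $q=1+\tau$ if the solution is unique. For backtracking factors close to one, examples show that prescribing an order above $q$ can produce merely linear convergence. A regularized variant is Q-superlinear even if the Jacobian is only continuous. This last result assumes strict feasibility, a strictly complementary solution, and the error bound at every such solution.

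## 1 Introduction

This paper concerns the monotone nonlinear complementarity problem, in which one seeks $(x,y)\in\mathbb R^n\times\mathbb R^n$ with

$$y=f(x),\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$

Throughout, $f$ is monotone on $\mathbb R^n_+$ and of class $C^1$ on an open set containing $\mathbb R^n_+$. The solution set is $\mathcal S$, and the closed convex set of its $x$-components is $\mathcal S_x$. A solution is *strictly complementary* if $x^*+y^*>0$. The *error bound* holds at a solution $(x^*,y^*)$ if, for some $C$,

$$\operatorname{dist}(x,\mathcal S_x)\le C\|\min(x,f(x))\|\quad\text{for all }x\ge0\text{ near }x^*. \tag{2}$$

Wright and Ralph [11], working in the framework of Kojima, Noma, and Yoshise [4], gave an algorithm for (1) whose Q-order $1+\hat\tau<2$ is set by the user. Their theorem assumes that $Df$ is Lipschitz continuous and that Newton steps are bounded by a multiple of the gap $x^Ty/n$. They verify the step bound for affine problems with a strictly complementary solution, and for strictly feasible problems with a unique nondegenerate solution. In both cases (2) holds. They also remark that a Hölder exponent $\tau>(\sqrt5-1)/2$ suffices when $\hat\tau<\tau^2+\tau-1$.

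Monteiro and Zhou [8] and Ralph and Wright [9] treated classes of nonlinear problems with nonunique solutions. The closest interior-point result is that of Tseng [10], who obtained superlinear convergence to nonisolated solutions from local error bounds. To our knowledge, these analyses all require Lipschitz continuous derivatives.

Outside the interior-point family, Dan, Yamashita, and Fukushima [2] dispense with strict complementarity, again for Lipschitz Jacobians. Lee and Wright [5] need no strict complementarity and allow Hölder or uniformly continuous Jacobians. Applied to (1), their method approximately solves a linear complementarity problem at each iteration, and its damping must decay slowly enough for the given modulus of continuity.

We retain strict complementarity, which Newton-like interior-point methods need even for affine $f$ [7], and we assume (2). There are three contributions.

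- The unmodified algorithm of [11] is superlinear whenever $1+\hat\tau<q$, with $q$ as in the abstract. A suitable $\hat\tau$ thus exists for $\tau>1/2$ in general, for $\tau>1/3$ in linearly constrained convex programming, and for every $\tau>0$ when the solution is unique. The case $\tau=1$ is the counterpart of Tseng's result for this algorithm. The new range is $\tau<1$, where the step bound assumed in [11] can fail.
- None of the three values of $q$ can be increased. Our examples apply when the algorithm's parameters satisfy $\chi>1-\rho$, as they do in the experiments of [11].
- On strictly feasible problems, a regularized fast step gives Q-superlinear convergence with no smoothness beyond $C^1$. It uses one Jacobian and one matrix decomposition per step, and it needs no information about the modulus of continuity.

Section 2 recalls the algorithm, and Section 3 its global properties. Section 4 proves the rate of convergence, and Section 5 its sharpness. The regularized variant appears in Section 6.

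Norms are Euclidean, $e=(1,\dots,1)^T$, and $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. A positive sequence $\mu_k\to0$ has Q-order at least $p$ if $\liminf\log\mu_{k+1}/\log\mu_k\ge p$. The problem is *strictly feasible* if $(\bar x,f(\bar x))>0$ for some $\bar x$. By monotonicity, $Df(x)$ is positive semidefinite, though possibly nonsymmetric, for all $x\ge0$.

## 2 The Algorithm

The algorithm in this section is that of [11]. For $(x,y)>0$, put

$$\mu=x^Ty/n,\qquad r=y-f(x),\qquad D=X^{-1}Y.$$

After $\Delta y$ is eliminated, the Newton system and the trial points are

$$(Df(x)+D)\Delta x=-f(x)+\tilde\sigma\mu X^{-1}e, \tag{3}$$

$$x(\alpha)=x+\alpha\Delta x,\qquad y(\alpha)=f(x(\alpha))+(1-\alpha)r. \tag{4}$$

Write $\mu(\alpha)=x(\alpha)^Ty(\alpha)/n$. A trial point that is not strictly positive is always rejected. The parameters satisfy

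$$\chi,\kappa,\hat\tau\in(0,1),\quad \bar\sigma,\bar\gamma\in(0,\tfrac12),\quad\bar\alpha\in(0,1],\quad\beta_0>0,$$

$$0<\gamma_{\min}<\gamma_{\max}\le\tfrac12,\qquad 0<\rho<\min(\bar\gamma^{1/\hat\tau},1-\kappa).$$

The starting point $(x^0,y^0)>0$ has $\|r^0\|\le\beta_0\mu_0$ and $X^0y^0\ge\gamma_{\max}\mu_0e$. At each point, let $\tilde\gamma=\min(\gamma_{\max},\min_ix_iy_i/\mu)$.

**safe**$(x,y)$:

> Choose $\tilde\sigma\in[\bar\sigma,\frac12]$ and $\alpha^0\in[\bar\alpha,1]$, and solve (3). Take the first $\alpha$ among $\alpha^0,\chi\alpha^0,\chi^2\alpha^0,\dots$ with
> $$X(\alpha)y(\alpha)\ge\tilde\gamma\mu(\alpha)e,\qquad \kappa\alpha(1-\tilde\sigma)\mu\le\mu-\mu(\alpha)\le\alpha\mu. \tag{5}$$

**fast**$(x,y)$:

> Solve (3) with $\tilde\sigma=0$. Let $\tilde t\ge0$ be the least integer with $\|r\|\prod_{j=1}^{\tilde t}(1-\bar\gamma^j)\le\beta_0\mu$. Put $\hat\beta=\bar\gamma^{\tilde t+1}$, or $\hat\beta=1$ if $r=0$. Set
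> $$\hat\gamma=\gamma_{\min}+\bar\gamma(\tilde\gamma-\gamma_{\min}),\qquad\theta=\min(\tilde\gamma-\hat\gamma,\hat\beta),\qquad\alpha^0=1-\mu^{\hat\tau}/\theta. \tag{6}$$
> If $\alpha^0\le0$, return $(x,y)$. Otherwise take the first $\alpha$ among $\alpha^0,\chi\alpha^0,\dots$ with
> $$X(\alpha)y(\alpha)\ge\hat\gamma\mu(\alpha)e,\qquad\mu(\alpha)\ge(1-\alpha)(1-\hat\beta)\mu. \tag{7}$$

Each iteration computes the fast step and accepts it if the new gap is at most $\rho\mu$. Otherwise the safe step is taken. Let $t_k$ count the fast steps accepted before iteration $k$, and define

$$\Omega(\gamma,\beta)=\{(x,y)>0: Xy\ge\gamma\mu e,\ \|r\|\le\beta\mu\},\qquad\beta_1=\beta_0\Big/\prod_{j\ge1}(1-\bar\gamma^j).$$

The following is a version of [11, Lemmas 2.1 and 2.2].

**Lemma 2.1** *Every iterate lies in $\Omega=\Omega(\gamma_{\min},\beta_1)$, and $\theta_k\ge(\gamma_{\max}-\gamma_{\min})\bar\gamma^{t_k+1}$.*

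*Proof.* By (4) and (5), a safe step neither decreases $\tilde\gamma$ nor increases $\tilde t$. By (7), a fast step multiplies $\tilde\gamma-\gamma_{\min}$ by at least $\bar\gamma$ and increases $\tilde t$ by at most one. Hence $\tilde t_k\le t_k$ and $\tilde\gamma_k-\gamma_{\min}\ge\bar\gamma^{t_k}(\gamma_{\max}-\gamma_{\min})$. Both claims follow, since $1-\bar\gamma>\bar\gamma$. ∎

## 3 Global Convergence

The facts in this section are known [4, 11]. We include short proofs of the forms that we use.

**Lemma 3.1** *Consider any infinite sequence of safe steps and accepted fast steps.*

*(i) If it has a limit point, then $\mu_k\downarrow0$ and every limit point is in $\mathcal S$.*

*(ii) If (1) is strictly feasible, then the sequence and $\mathcal S$ are bounded.*

*Proof.* (i) A limit point with positive gap is strictly positive, by Lemma 2.1. Near such a point we have, uniformly,

$$X(\alpha)y(\alpha)=(1-\alpha)Xy+\alpha\tilde\sigma\mu e+o(\alpha).$$

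So (5) holds for all $\alpha$ below a fixed positive number. Every step taken near that point then reduces $\mu$ by a fixed amount, which is impossible. Thus $\mu_k\downarrow0$, and $r^k\to0$.

(ii) Let $(\bar x,\bar y)>0$ with $\bar y=f(\bar x)$. Each iterate and each solution $(x,y)$ has $r=\nu r^0$ with $\nu\in[0,1]$. Apply monotonicity to the pairs $x,\bar x$ and $x,x^0$, and add the results with weights $1-\nu$ and $\nu$. The terms in $x^Tr^0$ cancel, leaving

$$x^T[(1-\nu)\bar y+\nu y^0]+y^T[(1-\nu)\bar x+\nu x^0]\le x^Ty+C.$$

Since $x^Ty\le n\mu_0$, this bounds $(x,y)$. ∎

If a strictly complementary solution $(x',y')$ exists, let $B=\{i:x'_i>0\}$ and let $N$ be the complement of $B$.

**Lemma 3.2** *Suppose a strictly complementary solution exists. Then every solution has $x_N=0$ and $y_B=0$. On any bounded subset of $\Omega(\gamma,\beta)$, where $\gamma>0$,*

$$x_i\asymp1,\ \ y_i\asymp\mu\quad(i\in B),\qquad x_i\asymp\mu,\ \ y_i\asymp1\quad(i\in N). \tag{8}$$

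*In particular, $\|\min(x,f(x))\|=O(\mu)$ on that subset, and its limit points with zero gap are strictly complementary solutions.*

*Proof.* For $(x,y)\ge0$, monotonicity gives $y^Tx'+x^Ty'\le n\mu+\|r\|\|x-x'\|$. The right side vanishes at solutions and is $O(\mu)$ on the given subset. So $y_B$ and $x_N$ are zero in the first case and $O(\mu)$ in the second. The other bounds follow from $Xy\ge\gamma\mu e$ and boundedness. ∎

## 4 Superlinear Local Convergence

The Newton step can be much longer than $\mu$. We show that its long component is parallel to $\mathcal S_x$, and that $f_B$ changes very little in such directions.

**Assumption 1** *A strictly complementary solution exists, and the iterates have a limit point $(x^*,y^*)$ such that*

*(i) the error bound (2) holds at $(x^*,y^*)$;*

*(ii) $Df$ is Hölder continuous with exponent $\tau\in(0,1]$ near $x^*$.*

Let $q$ be any of the following values that applies:

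$$q=\begin{cases}2\tau&\text{(a) in general;}\\ 4\tau/(1+\tau)&\text{(b) if }Df-Df^T\text{ is constant near }x^*;\\ 1+\tau&\text{(c) if }\mathcal S\text{ is a singleton.}\end{cases} \tag{9}$$

In each case $2\tau\le q\le1+\tau\le2$. Case (b) includes the optimality conditions of the convex program $\min\{\varphi(\xi):A\xi\ge b,\ \xi\ge0\}$, for which $f(\xi,\pi)=(\nabla\varphi(\xi)-A^T\pi,\ A\xi-b)$.

By Section 3, $(x^*,y^*)$ is a strictly complementary solution. Define

$$V=\{v: v_N=0,\ (Df(x^*)v)_B=0\}.$$

**Lemma 4.1** *Under Assumption 1, $\mathcal S_x$ coincides with $x^*+V$ near $x^*$. For $\bar z\in\mathcal S_x$ near $x^*$ and $v\in V$,*

$$(Df(\bar z)v)_B=0,\qquad(Df(\bar z)+Df(\bar z)^T)v=0. \tag{10}$$

*Proof.* Both $x_N$ and $f_B$ vanish on the convex set $\mathcal S_x$. Differentiating along segments gives $\mathcal S_x\subset x^*+V$.

Near $x^*$, the components of $\min(x,f(x))$ are $f_B(x)$ and $x_N$. For $v\in V$, (2) therefore gives $\operatorname{dist}(x^*+tv,\mathcal S_x)=o(t)$. So the tangent cone of $\mathcal S_x$ at $x^*$ is all of $V$. By the supporting hyperplane theorem, $x^*$ is interior to $\mathcal S_x$ relative to $x^*+V$.

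Differentiating $f_B(\bar z+tv)=0$ gives the first identity in (10). Hence $v^TDf(\bar z)v=0$, and semidefiniteness gives the second. ∎

The next lemma shows that, in case (b), monotonicity improves the Hölder exponent in the directions of $V$.

**Lemma 4.2** *Suppose Assumption 1 holds. Let $z\ge0$ and $\bar z\in\mathcal S_x$ be near $x^*$, and put*

$$\delta=\|z-\bar z\|,\quad E=Df(z)-Df(\bar z),\quad R(z)=f(z)-f(\bar z)-Df(\bar z)(z-\bar z).$$

*Then, uniformly over these points and over unit vectors $v\in V$,*

$$\|Ev\|+\|E^Tv\|=O(\delta^{q/2}),\qquad v^TR(z)=O(\delta^{1+q/2}). \tag{11}$$

*Proof.* Case (a) is immediate from Hölder continuity. In case (c), $V=\{0\}$.

Consider (b), and write $\bar M=Df(\bar z)$. By (10), $\bar Mv=\frac12(\bar M-\bar M^T)v$, which does not depend on $\bar z$. So there is a fixed $s_0>0$ such that $f(\bar z+sv)=f(\bar z)+s\bar Mv$ for $|s|\le s_0$. For any $z'=\bar z+h\ge0$ near $x^*$, monotonicity and (10) give

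$$0\le(h-sv)^T[\bar M(h-sv)+R(z')]=h^T[f(z')-f(\bar z)]-s\,v^TR(z').$$

Taking $s=\pm s_0$ yields

$$v^TR(z')=O(\|z'-\bar z\|^2), \tag{12}$$

which implies the second claim.

For the first claim we interpolate, as in the Landau–Kolmogorov inequality. Assume $0<\delta\le1$ and let $t=\delta^{2/(1+\tau)}\le\delta$. For each coordinate vector $e_j$,

$$R(z+te_j)-R(z)=tEe_j+O(t^{1+\tau}).$$

By (12), $v^TEe_j=O(\delta^2/t+t^\tau)=O(\delta^{q/2})$. This bounds $E^Tv$, and $E$ is symmetric in case (b). ∎

We now estimate the fast step. Comparison with the nearest solution is the usual device in analyses based on error bounds; see [6, 10].

**Lemma 4.3** *Suppose Assumption 1 holds. For $(x,y)\in\Omega$ near $(x^*,y^*)$, $\tilde\sigma=0$, and all $\alpha\in[0,1]$,*

$$(x(\alpha),y(\alpha))=(x,y)+O(\mu^{q/2}),\qquad X(\alpha)y(\alpha)=(1-\alpha)Xy+O(\mu^q). \tag{13}$$

*Proof.* Put $\epsilon=\mu^{q/2}$, so that $\mu\le\epsilon$ and $\mu^{1+\tau}\le\epsilon^2$. Let $\bar x$ be the point of $\mathcal S_x$ nearest to $x$, and let $\bar y=f(\bar x)$. By (2) and Lemma 3.2, $(x,y)-(\bar x,\bar y)=O(\mu)$.

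Write $M=Df(x)$ and $d=x+\Delta x-\bar x$. Split $d=v+w$ with $v\in V$ and $w\perp V$. With $E$ and $R$ formed from $x$ and $\bar x$, equation (3) becomes

$$(M+D)d=b,\qquad b=E(x-\bar x)-R(x)+[D(x-\bar x)-\bar y]. \tag{14}$$

By (8), the $B$-part of the bracket is $O(\mu^2)$. Its $N$-part is $y_N-\bar y_N=O(\mu)$. Using (11), we obtain

$$b=O(\mu),\qquad b_B=O(\epsilon^2),\qquad v^Tb=O(\epsilon\mu\|v\|). \tag{15}$$

The $N$-rows and the $B$-rows of (14), together with (8), (10), and (11), give respectively

$$w_N=O(\mu^2+\mu\|d\|),\qquad(Mw)_B=O(\epsilon^2+\mu\|d\|+\epsilon\|v\|).$$

The map $w\mapsto(w_N,(Mw)_B)$ is injective on $V^\perp$ when $M=Df(x^*)$. It is therefore uniformly bounded below for $x$ near $x^*$. Absorbing the term $\mu\|w\|$, we find

$$\|w\|=O(\epsilon^2+\epsilon\|v\|). \tag{16}$$

Since $M$ is positive semidefinite and $D\succeq c\mu I$ for some $c>0$, (14)–(16) imply

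$$c\mu\|v\|^2\le d^Tb=O(\epsilon\mu\|v\|+\mu\|w\|)=O(\epsilon\mu\|v\|+\mu\epsilon^2).$$

Hence $v=O(\epsilon)$ and $w=O(\epsilon^2)$. This proves the first estimate in (13).

Next put $\tilde x=\bar x+(1-\alpha)(x-\bar x)$, so that $x(\alpha)=\tilde x+\alpha v+\alpha w$. Expansion about $\bar x$ gives $f_B(\tilde x)=(1-\alpha)f_B(x)+O(\mu^{1+\tau})$.

For $t\in[0,1]$, the point $\tilde x+tv$ is nonnegative and lies within $O(\mu)$ of $\bar x+tv\in\mathcal S_x$. By (10) and (11),

$$(Df(\tilde x+tv)v)_B=O(\epsilon\|v\|)=O(\epsilon^2).$$

Integrating in $t$ and using $w=O(\epsilon^2)$, we obtain

$$y_B(\alpha)=(1-\alpha)y_B+O(\epsilon^2),\qquad x_N(\alpha)=(1-\alpha)x_N+O(\epsilon^2).$$

Multiply these componentwise by $x_B(\alpha)=x_B+O(\epsilon)$ and $y_N(\alpha)=y_N+O(\epsilon)$. Since $\mu\epsilon\le\epsilon^2$, the second estimate follows. ∎

The rate of convergence can now be proved.

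**Theorem 4.4** *Suppose Assumption 1 holds and $1+\hat\tau<q$. Then all sufficiently late iterations take the fast step with $\alpha=\alpha^0$, and*

*(i) $\mu_k\to0$ Q-superlinearly, with Q-order at least $1+\hat\tau$;*

*(ii) $\|r^k\|=O(\mu_k)$ and $\|(x^k,y^k)-(x^*,y^*)\|=O(\mu_k^{q/2})$, so both tend to zero with R-order at least $1+\hat\tau$.*

*Proof.* We first note that $\mu_k^{\hat\tau}/\theta_k\to0$. If $t_k$ is bounded, this follows from Lemmas 2.1 and 3.1. Otherwise it follows from Lemma 2.1, $\mu_k\le\rho^{t_k}\mu_0$, and $\rho^{\hat\tau}<\bar\gamma$.

Fix a small ball about $(x^*,y^*)$ in which Lemma 4.3 applies. Consider an iterate in this ball with $k$ large, and take $\alpha=\alpha^0\in(0,1)$. Since $\theta(1-\alpha)\mu=\mu^{1+\hat\tau}$ and $q>1+\hat\tau$, (13) gives

$$|x_i(\alpha)y_i(\alpha)-(1-\alpha)x_iy_i|\le\tfrac12\theta(1-\alpha)\mu.$$

Thus each product is at least $(\tilde\gamma-\theta/2)(1-\alpha)\mu>0$, and

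$$1-\theta/2\le\frac{\mu(\alpha)}{(1-\alpha)\mu}\le1+\theta/2.$$

Both tests in (7) hold, because $\hat\gamma(1+\theta/2)\le\tilde\gamma-\theta/2$ and $\theta\le\hat\beta$. The trial point is strictly positive, because $x_B(\alpha)$, $y_N(\alpha)$, and all the products are. Finally,

$$\mu(\alpha)\le2\mu^{1+\hat\tau}/\theta\le\rho\mu, \tag{17}$$

so the step is accepted.

While the iterates remain in the ball, their displacements are $O(\mu_k^{q/2})$, and these bounds decrease geometrically. Start from a late iterate close enough to $(x^*,y^*)$. By induction the sequence never leaves the ball, and summing the displacements gives the bound on the iterates in (ii). The bound on $r^k$ is in Lemma 2.1.

By (17), $\mu_{k+1}/\mu_k\to0$, so $k=o(|\log\mu_k|)$. Lemma 2.1 and (17) also give $\mu_{k+1}=O(\bar\gamma^{-k}\mu_k^{1+\hat\tau})$. Taking logarithms proves (i). ∎

## 5 Sharpness of the Exponents

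When $1+\hat\tau>q$, the first trial point can leave the orthant at every iteration. Superlinear convergence is then lost altogether.

**Theorem 5.1** *Fix $\tau\in(0,1)$ and one of the cases in (9). Let the parameters satisfy $1+\hat\tau>q$ and $\chi>1-\rho$. Then there are a problem of that type with $n\le3$ and a strictly feasible starting point such that Assumption 1 holds, but*

$$\mu_{k+1}\ge\tfrac12(1-\chi)\mu_k\quad\text{for all }k.$$

*In case (b), $f$ can be taken to be the gradient of a convex function.*

*In cases (a) and (b), given any $\hat q\in(\max(1,q),1+\hat\tau)$, the example can be chosen with two further properties. At every iterate the fast direction has $\|\Delta x\|\asymp\mu^{\hat q/2}$. Moreover, every strictly positive point (4) along it, with $\alpha\in[0,1]$, has $\mu(\alpha)\ge c\mu^{\hat q}$ for a constant $c>0$.*

*Proof.* Cases (a) and (b) are proved in the appendix.

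For (c), let $n=1$, $u=x-1$, and $f(x)=u/(1+|u|^\tau)$. The derivative is positive and $\tau$-Hölder, so $x^*=1$ is the unique solution and is nondegenerate. At a feasible point with small $u>0$, (3) gives

$$u+\Delta x=-(\tau+o(1))u^{1+\tau}.$$

Since $1-\alpha^0=O(u^{\hat\tau})=o(u^\tau)$, the first trial has $y(\alpha^0)<0$. The second trial satisfies (7) and multiplies $u$ and $\mu$ by $1-\chi+o(1)<\rho$. It is accepted, and the argument repeats. ∎

For these $\chi$ and $\rho$, no choice of $\hat\tau$ guarantees superlinear convergence if $\tau\le1/2$ in case (a), or if $\tau\le1/3$ in case (b). The last assertion of the theorem shows that, at these iterates, the order is limited by the Newton direction itself, whatever the line search.

## 6 Continuously Differentiable Problems

We now remove Assumption 1(ii) by modifying the fast step in two ways. First, a diagonal shift, as in regularized Newton methods [5, 6], suppresses the long component of the step. The shift is selected by the line search, so no modulus of continuity is needed. Second, errors in centrality need not be summable when $f$ is only $C^1$. Consecutive fast steps therefore aim at multiples of one fixed vector of products, as in target-following methods [3].

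**run**$(x,y)$:

> Set $a=Xy$, and repeat the following step.
>
> Try $\sigma=\mu,\mu^\chi,\mu^{\chi^2},\dots$ in turn, as long as $\sigma\le\rho$. For each value put $\lambda=\sigma/\log(1/\sigma)$ and $K_\lambda=Df(x)+D+\lambda I$, and compute
> $$K_\lambda d^a=-f(x),\qquad K_\lambda d^c=X^{-1}a-y,$$
> $$x^+=x+(1-\sigma)d^a+\sigma d^c,\qquad y^+=f(x^+)+\sigma r.$$
> With $a_{\min}=\min_ia_i$, accept the first $\sigma$ that satisfies
> $$\lambda(1+\|x\|)\|d^c\|\le a_{\min}/4, \tag{18a}$$
> $$x^+>0,\qquad\|x^+-x\|\le\sqrt\mu, \tag{18b}$$
> $$\|X^+y^+-\sigma a+\sigma\lambda Xd^c\|\le\sigma a_{\min}/4, \tag{18c}$$
> and replace $(x,y,a)$ by $(x^+,y^+,\sigma a)$. If no value is accepted, abandon the run.

The *regularized algorithm* calls **run** at $(x^0,y^0)$. If a run is abandoned, the algorithm returns to the point where that run began, takes one safe step, and calls **run** again. This is the watchdog technique of [1].

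The matrices $K_\lambda$ within one step differ by multiples of $I$. After one Hessenberg decomposition, each trial costs $O(n^2)$ operations and at most one value of $f$. There are $O(\log\log(1/\mu))$ trials per step as $\mu\to0$.

Consider a run begun at $(x^\circ,y^\circ)$, with gap $\mu_\circ$ and residual $r^\circ$. If $t$ is the product of the values of $\sigma$ accepted so far, then (18) gives

$$a=tX^\circ y^\circ,\qquad r=tr^\circ,\qquad\tfrac12a\le Xy\le\tfrac32a. \tag{19}$$

The run therefore stays in $\Omega(\gamma_{\min}/3,2\beta_1)$, with $\mu\le\mu_\circ$ and $a_{\min}\asymp\mu\asymp t\mu_\circ$. By (18b), its steps in $x$ have total length $O(\sqrt{\mu_\circ})$. Hence an infinite run always converges to a solution. If every run is abandoned, Lemma 3.1 applies to the safe iterates.

**Assumption 2** *Problem (1) is strictly feasible and has a strictly complementary solution. The error bound (2) holds at every strictly complementary solution.*

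Under this assumption, the iterates of all runs lie in one bounded set. By Lemma 3.2 and compactness, those with small gap satisfy $\operatorname{dist}(x,\mathcal S_x)=O(\mu)$ uniformly.

Let $\omega$ be a nondecreasing modulus of continuity for $Df$ on a compact convex neighborhood of $\mathcal S_x$, chosen so that $\omega(t)\ge t$. It enters only the analysis. Write

$$\ell=\log(1/\sigma),\qquad\hat\omega=\omega\big(\mu\log^2(1/\mu)\big).$$

Call $\sigma$ *adequate* if $\ell^2\hat\omega\le\sigma\le\sigma_*$, where $\sigma_*$ is given by the next lemma.

**Lemma 6.1** *Under Assumption 2, there are $\sigma_*\in(0,\rho]$ and $\mu_*>0$ such that the following hold at every point of a run with $\mu\le\mu_*$.*

*(i) If $\sigma$ satisfies (18a), so does every smaller positive value.*

*(ii) An adequate $\sigma$ that satisfies (18a) also satisfies (18b) and (18c).*

*(iii) If $\mu_\circ\le\mu_*$, then every adequate $\sigma$ satisfies (18a).*

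*Proof.* (i) The matrix $J_\lambda=\lambda K_\lambda^{-1}$ has norm at most one. For $\lambda'<\lambda$,

$$J_{\lambda'}=\big[(\lambda'/\lambda)I+(1-\lambda'/\lambda)J_{\lambda'}\big]J_\lambda.$$

So $\lambda\|d^c\|$ is nondecreasing in $\lambda$, and $\lambda$ increases with $\sigma$.

(ii) Take $\sigma_*$ and $\mu_*$ small; the implied constants below do not depend on them. An adequate $\sigma$ has $1\le\ell\le\log(1/\mu)$ and $\lambda\ge\ell\hat\omega\ge\mu$. If $K_\lambda d=b$, then (8) gives $\lambda\|d\|^2+(c/\mu)\|d_N\|^2\le d^Tb$. Since $\lambda\ge\mu$, it follows that

$$\|d\|=O(\|b_B\|/\lambda+\|b_N\|). \tag{20}$$

Let $\bar x$ be the point of $\mathcal S_x$ nearest to $x$. As in (14), the vector $K_\lambda(d^a+x-\bar x)$ has $B$-part $O(\hat\omega\mu+\lambda\mu)$ and $N$-part $O(\mu)$. Hence $d^a=O(\mu)$ by (20). Test (18a) gives $\sigma d^c=O(\ell\mu)$.

The step $\Delta x=x^+-x$ is therefore $O(\ell\mu)$, and so is $y^+-y$. For small $\mu$,

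$$\|\Delta x\|\le\mu\log^2(1/\mu)\le\min(\hat\omega,\sqrt\mu).$$

Put $g=f(x^+)-f(x)-Df(x)\Delta x$, so that $\|g\|\le\hat\omega\|\Delta x\|$. Direct substitution gives

$$X^+y^+-\sigma a+\sigma\lambda Xd^c=-(1-\sigma)\lambda Xd^a+Xg+\operatorname{diag}(\Delta x)(y^+-y).$$

The right side is $O(\lambda\mu+\ell\hat\omega\mu)=O(\sigma\mu/\ell)$. This proves (18c) for small $\sigma_*$. Together with (18a), it shows that all products $x_i^+y_i^+$ are positive. Since $x_B^+>0$ and $y_N^+>0$ by (8), we get $x^+>0$, and (18b) holds.

(iii) Here $o(\cdot)$ refers to $\mu_\circ\to0$, uniformly along the run. We have $(x,y)-(x^\circ,y^\circ)=o(1)$. Let $\hat x$ be the point of $\mathcal S_x$ nearest to $x^\circ$, and put

$$p=t(x^\circ-\hat x)-(x-\bar x)=O(\mu).$$

Continuity of $Df$, together with (8) and (19), gives

$$(Df(x)p)_B=tf_B(x^\circ)-f_B(x)+o(\mu)=ty_B^\circ-y_B+o(\mu)=(X^{-1}a-y)_B+o(\mu),$$

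$$p_N=tx_N^\circ-x_N=(Y^{-1}a-x)_N+o(\mu).$$

Change $p_N$ by $o(\mu)$ so that it equals $(Y^{-1}a-x)_N$. The estimate for $(Df(x)p)_B$ remains valid, and now $(Dp)_N=(X^{-1}a-y)_N$.

Thus $K_\lambda(d^c-p)$ has $B$-part $o(\mu)+O(\lambda\mu)$ and $N$-part $O(\mu)$. By (20), $\lambda\|d^c\|=o(\mu)+O(\lambda\mu)$. This implies (18a) for small $\sigma_*$ and $\mu_*$. ∎

**Theorem 6.2** *Suppose Assumption 2 holds, with $f$ only continuously differentiable. Then the regularized algorithm abandons only finitely many runs. Its last run converges to a strictly complementary solution $(x^*,y^*)$, and along that run*

*(i) $\mu_k\to0$ Q-superlinearly, $\|r^k\|=O(\mu_k)$, and $\|(x^k,y^k)-(x^*,y^*)\|=O(\sqrt{\mu_k})$;*

*(ii) if $Df$ is $\tau$-Hölder near $\mathcal S_x$ for some $\tau\in(0,1]$, then the Q-order is at least $1+\chi\tau$, and all late steps use at most $2+\log\tau/\log\chi$ trials.*

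*Proof.* Fix $\sigma'\in(0,\sigma_*]$. For small $\mu$, the list of trial values meets the interval $[(\sigma')^{1/\chi},\sigma']$, and every value in that interval is adequate.

If all runs were abandoned, Lemma 3.1 would give $\mu_\circ\to0$. But by Lemma 6.1(ii) and (iii), a run with small enough $\mu_\circ$ always has an acceptable trial value. So some run is infinite. Its limit is strictly complementary by Lemma 3.2.

At a late step of this run, the accepted value $\sigma_k$ cannot exceed any adequate value in the list. Indeed, a smaller adequate value would satisfy (18a) by Lemma 6.1(i), and the other tests by Lemma 6.1(ii), so it would have been accepted first. Thus $\sigma_k\le\sigma'$ eventually. Since $\sigma'$ is arbitrary, $\sigma_k\to0$.

By (19), $\mu_{k+1}\le3\sigma_k\mu_k$. Together with (18b) and (19), this proves (i).

For (ii), we may take $\omega(t)=O(t^\tau)$. Let $j$ be the least integer with $\chi^j<\tau$. Then $\chi^j\ge\chi\tau$, and $\mu^{\chi^j}$ is adequate for small $\mu$. Hence eventually $\sigma_k\le\mu_k^{\chi\tau}$, and at most $j+1$ trials are used. ∎

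## 7 Conclusions

Under strict complementarity and an error bound, the smoothness required by the Wright–Ralph algorithm is governed by the motion of its Newton step along the solution set. The resulting Hölder thresholds are $1/2$ in general and $1/3$ for Jacobians with constant skew part. Under Assumption 2, regularization removes the thresholds, and continuous differentiability suffices.

We have not settled the endpoint $1+\hat\tau=q$, and the examples do not treat $\chi\le1-\rho$. The regularized algorithm has not been tested numerically.

## Appendix

**Proof of Theorem 5.1, cases (a) and (b).** At each iterate we insert a small perturbation that couples the directions normal and parallel to $\mathcal S_x$. A second term restores monotonicity. Neither term affects earlier iterates.

*Construction.* Use coordinates $(u,s,z)$ defined by

$$x=(1+u+s,\ 1+u-s,\ z).$$

The orthant is then $\{|s|\le1+u,\ z\ge0\}$.

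- In case (a), let $m=1$, let $p$ denote the coordinate $z$, and choose $b>1$ with $\tau b<\hat q/2$.
- In case (b), let $m=2$, let $p$ denote $u$, and put $b=2/(1+\tau)$.

In both cases,

$$1<\hat q<2,\qquad b>1,\qquad\hat q/2>\tau b,\qquad\hat q/2+b>m. \tag{21}$$

Given a point $x^k$ with $u_k>0$, define

$$\epsilon_k=u_k^{\hat q/2},\qquad h_k=u_k^b,\qquad c_k=\epsilon_kh_k/u_k^m,\qquad w_k(p)=\sqrt{h_k^2+(p-p_k)^2}.$$

Fix a smooth even $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define $\Psi_k$ by

$$\Psi_k''(\xi)=(\xi^2+\epsilon_k)\psi(\xi/2),\qquad\Psi_k(\xi)=0\ \text{ for }\xi\le-4.$$

Since $\Psi_k''$ is even, $\Psi_k(\xi)$ is a constant multiple of $\xi$ for $\xi\ge4$. With $\xi=(s-s_k)/w_k(p)$, put

$$g_k=w_k(p)\Psi_k(\xi),\qquad T_k=Ac_kp^mg_k,$$

$$U_k=\epsilon_k(u-u_k)(s-s_k)\,\psi\Big(\frac{u-u_k}{h_k}\Big)\psi\Big(\frac{s-s_k}{h_k}\Big)\psi\Big(\frac{p-p_k}{h_k}\Big).$$

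Here $A$ is a large constant that depends only on $\psi$. Finally, set

$$L=\frac{u^2}2+\frac{u^4}{12}+c_0u^2s^2-\frac{z+z^2}2+\sum_{k\ge0}(T_k+U_k),\qquad f=(L_u+L_s,\ L_u-L_s,\ -2L_z),$$

where subscripts $u,s,z$ denote partial derivatives.

The points are defined recursively. Start with $s_0=0$ and small $u_0=z_0>0$. Given $x^0,\dots,x^k$, truncate the sum after index $k$. For the resulting map, compute $y^k=f(x^k)$ and the fast direction $\Delta x^k$. Put

$$x^{k+1}=x^k+\chi\alpha^0_k\Delta x^k,\qquad\alpha_k^0=1-\frac{\mu_k^{\hat\tau}}{(1-\bar\gamma)(\gamma_{\max}-\gamma_{\min})}. \tag{22}$$

Below, $O(\cdot)$ and $o(\cdot)$ refer to $u_0\to0$ and are uniform in $k$.

*The recursion.* Assume inductively that, for $j<k$,

$$\Big|\frac{u_{j+1}}{u_j}-(1-\chi)\Big|\le\frac{\chi(1-\chi)}2,\qquad\frac\chi2\le\frac{s_{j+1}-s_j}{\epsilon_j}\le2,\qquad\frac12\le\frac{z_{j+1}}{u_{j+1}}\le2. \tag{23}$$

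Then the $u_j$ decrease geometrically, $s_k=o(1)$, and $\sum_jc_j=O(c_0)=o(1)$.

For $i<j\le k$, we have $s_j-s_i\ge\chi\epsilon_i/2$, whereas $w_i(p_j)$ and $w_j(p_i)$ are $O(u_i)=o(\epsilon_i)$. So $T_j+U_j$ vanishes near $x^i$. Also, near $x^k$, the terms with index below $k$ add up to $p^m$ times an affine function of $s$ with $o(1)$ coefficients.

At $x^k$ we have

$$g_k=h_k\Psi_k(0),\quad\partial_sg_k=\Psi_k'(0),\quad\partial_pg_k=\partial_{ps}g_k=0,\quad\partial_{ss}g_k=\frac{\epsilon_k}{h_k},\quad\partial_{pp}g_k=\frac{\Psi_k(0)}{h_k}.$$

The only nonzero derivative of $U_k$ there, of order at most two, is $(U_k)_{us}=\epsilon_k$. Dropping the index $k$, we obtain at $x^k$

$$L_{uu}=1+o(1),\qquad L_u=uL_{uu}+O(\epsilon u),\qquad L_{us}=\epsilon+O(u),\qquad L_{uz}=0,$$

$$L_{ss}=O(\epsilon^2),\qquad L_{sz}=o(1),\qquad L_s=zL_{sz}+O(u^2),\qquad L_{zz}=O(1).$$

Consequently $y_1$, $y_2$, $D_{11}$, and $D_{22}$ all equal $(1+o(1))u$, and $y_3=1+o(1)$. By (21), $u=o(\epsilon)$ and $\epsilon^2=o(u)$.

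Write $u'=u+\Delta u$ and $z'=z+\Delta z$. The half-sum and half-difference of the first two rows of (3), and its third row, give

$$\begin{aligned}
(1+o(1))u'+(1+o(1))\epsilon\Delta s&=O(\epsilon u),\\
(1+o(1))\epsilon(u'-u)+(1+o(1))u\Delta s+o(1)z'&=O(u^2),\\
z'&=o(u)\Delta s+O(u^2).
\end{aligned}$$

Substituting the first and third equations into the second yields

$$\Delta s=(1+o(1))\epsilon,\qquad u'=-(1+o(1))\epsilon^2,\qquad z'=O(\epsilon u). \tag{24}$$

Thus $s_{k+1}-s_k=(\chi+o(1))\epsilon_k$. Both $u_{k+1}/u_k$ and $z_{k+1}/z_k$ equal $(1-\chi\alpha_k^0)(1+O(u_k^{\hat q-1}))$. Since $\sum_ju_j^{\hat q-1}=o(1)$, we get $z_{k+1}/u_{k+1}=1+o(1)$. This closes the induction (23).

Later terms vanish near $x^k$, so the computed values and directions are those of the full map $f$. Moreover,

$$x_i^ky_i^k=(1+o(1))u_k,\qquad i=1,2,3. \tag{25}$$

*Smoothness.* The function $(w,t)\mapsto w\Psi_k(t/w)$ is positively homogeneous, and it is linear on each side of the cone $|t|\le4w$. The $j$-th derivative of $w_k$ is $O(w_k^{1-j})$. Hence the derivatives of $g_k$ of order $j=1,2,3$ are $O(w_k^{1-j})$, and $g_k=O(w_k+|s-s_k|)$.

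Expand the factor $p^m$ of $T_k$ in powers of $p-p_k$. The constant and linear powers produce terms whose second derivatives are $O(\epsilon_k)$ and whose third derivatives are $O(\epsilon_k/h_k)$, everywhere. The same bounds hold for $U_k$.

For $m=2$ there is also the term $Ac_k(p-p_k)^2g_k$. Its derivatives through order three are $O(c_k)$ on bounded sets. Its second derivatives are $O(c_k(1+|u|))$ on the orthant.

The $C^{2,\tau}$ norm of $T_k+U_k$ on a bounded set is therefore $O(c_k+\epsilon_kh_k^{-\tau})$. By (21), these norms have sum $o(1)$. So $Df$ is $\tau$-Hölder on bounded sets.

*Monotonicity.* Since $f=2(\partial_{x_1}L,\partial_{x_2}L,-\partial_{x_3}L)$, it suffices to show that, on the orthant, $L$ is convex in $(u,s)$ and concave in $z$. The preceding bounds give

$$L_{zz}=-1+o(1),\qquad L_{uu}=(1+o(1))(1+u^2). \tag{26}$$

Let $H_k=(T_k)_{ss}=Ac_kp^m\Psi_k''(\xi)/w_k\ge0$. Their sum $H$ is $o(1)(1+|u|)$.

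The supports of the $U_k$ are disjoint. On the support of $U_k$ we have $p=(1+o(1))u_k$, $h_k\le w_k\le\sqrt5h_k$, and $|\xi|\le2$. Hence

$$H_k\ge\tfrac13A\epsilon_k(\xi^2+\epsilon_k).$$

The second derivatives of $U_k$ are bounded by $\epsilon_k$ times a constant that depends only on $\psi$. Also, $(U_k)_{ss}=0$ unless $|s-s_k|\ge h_k$, and then $\xi^2\ge1/5$. We can therefore fix $A$ so that

$$|(U_k)_{ss}|\le H_k/2,\qquad(U_k)_{us}^2\le H_k/16.$$

It follows that $L_{ss}\ge2c_0u^2+H/2$.

For $m=1$, $(T_k)_{us}=0$. For $m=2$, $(T_k)_{us}=2Ac_ku\Psi_k'(\xi)-\xi w_k'H_k$, and $|\xi w_k'|\le4$ wherever $H_k\ne0$. In both cases,

$$\Big|L_{us}-\sum_k(U_k)_{us}\Big|\le O(c_0)|u|(1+|u|)+4H.$$

The square of the right side is $o(1)(1+u^2)L_{ss}$. Consequently

$$L_{us}^2\le H/8+o(1)(1+u^2)L_{ss}\le L_{uu}L_{ss},$$

and $f$ is monotone. In case (b) the variable $z$ is decoupled, so $f$ is the gradient of a convex function.

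*Assumption 1.* We have $L_u=0$ when $u=0$, and $L_s=0$ when $u=z=0$. The points with $u=z=0$ and $|s|<1$ have $f_3=1+o(1)$, so they are strictly complementary solutions. The sequence $x^k$ converges to one of them.

Near that point, $\min(x,f(x))=(f_1,f_2,z)$, and $|f_1+f_2|=2|L_u|\ge|u|$ by (26). Since $\operatorname{dist}(x,\mathcal S_x)\le\sqrt2|u|+z$, the error bound holds.

*The line search.* By (25), the starting point is admissible, and $\tilde\gamma=\gamma_{\max}$ at every $x^k$. Since $r=0$, the initial step length (6) is the number $\alpha_k^0$ in (22). By (24),

$$u(\alpha)=(1-\alpha)u_k-\alpha(1+o(1))u_k^{\hat q}.$$

If $1-\alpha\le\frac12u_k^{\hat q-1}$, then $u(\alpha)<0$. In that case either $x(\alpha)$ is not strictly positive, or $y_1(\alpha)+y_2(\alpha)=2L_u<0$. So every strictly positive trial point has $1-\alpha>\frac12u_k^{\hat q-1}$.

For such a point, $z(\alpha)=(1-\alpha)z_k+O(\epsilon_ku_k)\ge\frac14u_k^{\hat q}$ and $y_3(\alpha)=1+o(1)$. This gives $\mu(\alpha)\ge c\mu_k^{\hat q}$. Also, (24) gives $\|\Delta x^k\|\asymp\mu_k^{\hat q/2}$.

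Because $1-\alpha_k^0=O(u_k^{\hat\tau})=o(u_k^{\hat q-1})$, the first trial is rejected. The second trial is $(x^{k+1},y^{k+1})$. It satisfies (7) by (25), and $\mu_{k+1}/\mu_k=1-\chi+o(1)<\rho$. The algorithm therefore generates exactly the constructed sequence. ∎
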